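# Efficient Estimation of Subgraph Generated Models from a Single Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a subgraph generated model (SUGM), links, triangles and other small graphs form independently, and only their union is observed. Chandrasekhar and Jackson estimate such models from one network when almost every observed subgraph was formed directly. We determine the best attainable precision, including the constant, both in that setting and in broad classes of denser models where most observed subgraphs are incidental. We prove local asymptotic normality, compute the Fisher information, and give explicit estimators that attain it. The subgraphs may be connected graphs of any shape. The main step shows that the score is asymptotically a linear combination of finitely many subgraph statistics, some of which can involve graphs larger than any in the model.

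**JEL Classification Codes:** C13, C51, D85.

**Keywords:** Random Networks, Subgraph Generated Models, Fisher Information, Local Asymptotic Normality, Efficiency

## 1. Introduction

A researcher who finds many triangles in a network would like to know how many arose from three people acting together, and how many are accidents of separate relationships. Usually there is only one network with which to answer the question. It therefore matters how much that network reveals, and whether an estimator uses all of it.

Chandrasekhar and Jackson (2014) introduced SUGMs for such questions. Their Theorem 2 states that direct subgraph counts are consistent and asymptotically normal under *relative sparsity*, which makes incidental subgraphs a vanishing share of those observed.

Two difficulties remain. First, at higher densities incidental subgraphs predominate and direct counts fail. Second, a normal limit does not show that an estimator is as precise as possible. Precision is governed by the likelihood, which is a sum over every way of assembling the network from subgraphs.

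This paper makes three contributions.

- First, for a class of models that we call *resolved*, we prove local asymptotic normality and construct an asymptotically efficient estimator with valid standard errors (Theorem 1). Within this class, the result applies whenever consistent estimation is possible at all. The class includes links together with any trees, cycles and cliques formed in comparable numbers, at every density bounded away from one except finitely many critical orders. It also includes models with arbitrary connected subgraphs and unequal frequencies (Proposition 1).
- Second, for every growing, relatively sparse model, we show that bias-corrected counts are efficient. They are as precise as if the researcher had seen which subgraphs formed (Theorem 2).
- Third, we obtain the efficient variance in closed form in several cases (Corollaries 1–3). These show that statistics of the modeled subgraphs alone can waste a fixed share of the information.

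The closest work is Chandrasekhar and Jackson (2025). They prove identification of SUGMs, and normal limits for sparse models and for a range of links-and-triangles models. To our knowledge, no earlier work establishes local asymptotic normality or an efficient estimator for a SUGM with dependent links observed once.

Several neighboring problems have been studied. Brennan, Bresler and Nagaraj (2020) and Bresler, Guo and Polyanskiy (2023) ask when added cliques or triangles can be detected. Bresler, Guo and Polyanskiy (2024) and Morgan and Guo (2026) ask when the cliques can be recovered. Karjalainen and Leskelä (2017) and Bloznelis, Karjalainen and Leskelä (2021) give moment estimators and limit laws for related sparse graphs. Mukherjee et al. (2026) prove efficiency results for Ising spins on a network.

We borrow several tools. Absence probabilities and their logarithms are used to learn noisy-or models by Halpern and Sontag (2013) and Arora et al. (2017). Classifying subgraphs by their covers goes back to Karoński, Scheinerman and Singer-Cohen (1999). The orthogonal expansion and moment argument follow Janson's method (Janson, Łuczak and Ruciński, 2000, Chapter 6). The merging argument in Proposition 1 is a standard use of submodularity, as in Narayanan (1991). The main new ingredient is the approximation of the score in Lemma A.5.

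## 2. Preliminaries and Examples

### 2.1. The model

A *graph* $F$ is a nonempty set of links on the nodes $1,\dots,n$. It has $|F|$ links, touches $v(F)$ nodes, and has $N(F)$ distinct relabelings. Sums over $B\subset F$ include the empty set.

Fix pairwise non-isomorphic connected graphs $H_1,\dots,H_k$, the *types*, at least one of which has two or more links. Let $v_*$ and $e_*$ be their largest numbers of nodes and links. A *copy* is a relabeling of a type, and $G_\ell$ is the set of copies of $H_\ell$.

Each $c\in G_\ell$ forms independently with probability $p_c=p_\ell\in(0,1)$, and $\xi_c$ indicates that it forms. The researcher observes the union $g$ of the copies that form. There are no node covariates.

We use the parameters $\lambda_c=\lambda_\ell=-\log(1-p_\ell)$. Put
$$\kappa(F)=\sum_{c\supset F}\lambda_c=(A\lambda)_F ,$$
where $A_{F\ell}$ counts the copies in $G_\ell$ that contain $F$. Let $\rho$ be the value of $\kappa$ at a single link, so that the link density is $1-e^{-\rho}$. The score and the Fisher information are
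$$S=\nabla_\lambda\log \mathrm P_\lambda(g),\qquad I=\mathrm E[SS'].$$

Parameters depend on $n$. We write $x\lesssim y$ for $x=O(y)$, $x\ll y$ for $x=o(y)$, and $x\asymp y$ for equal orders. For positive definite matrices, $M\sim M_1$ means that $a'Ma/a'M_1a\to1$ uniformly in $a\ne0$. Throughout we assume
$$\rho=O(1),\qquad w_\ell:=n^{v(H_\ell)}\lambda_\ell\to\infty\quad\text{for all }\ell .$$
The second condition says that the model is *growing*.

We also assume that every product of integer powers of $n,\lambda_1,\dots,\lambda_k$ tends to $0$, tends to $\infty$, or is of order one. Power laws have this property, and every sequence has a subsequence that does.

### 2.2. Links and triangles

Suppose the types are the link and the triangle, with $np_T=O(p_L)$. Relative sparsity requires $p_T\gg p_L^3$. Our results apply when $p_T\gg(p_L/n)^{3/2}$, apart from one critical pair of orders. With $r=e^\rho-1$, the smallest asymptotic variance for estimating $p_T$ is
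$$V_T=\binom n3^{-1}\left[p_T+\frac{r^3}{1+3r^3/(r+np_T)^2}\right].\tag{2.1}$$

The first term is the variance one would face on seeing the formed triangles. The second is the price of incidental triangles, and its denominator is the gain from also using two-stars. At link density $1/2$ with $np_T\to0$, that gain is a factor of four.

## 3. Definitions

### 3.1. Covers

A *configuration* $\tau$ is a nonempty set of copies. Its union is $\cup\tau$, and its *weight* is
$$w(\tau)=n^{v(\cup\tau)}\prod_{c\in\tau}\lambda_c .$$
This is the order of the expected number of relabelings of $\tau$ that form. In asymptotic statements, graphs and configurations are held fixed as $n$ grows.

We say that $\tau$ *covers* $F$ if $F\subset\cup\tau$ and each member of $\tau$ shares a link with $F$. A cover is *minimal* if no member can be dropped. It is a *decomposition* of $F$ if its members are link-disjoint and $\cup\tau=F$. Define
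$$\pi(F)=\max_{\mathcal P}\prod_{P\in\mathcal P}\kappa(P),\qquad \mu(F)=n^{v(F)}\pi(F),$$
where $\mathcal P$ ranges over partitions of the links of $F$. Lemma A.1 shows that $\mu(F)$ is the largest order of the weight of a cover of $F$. A cover with $w(\tau)\asymp\mu(F)$ is *principal*.

A sequence is *relatively sparse* if $w(\tau)\ll w_\ell$ for every $\ell$ and every minimal cover $\tau$ of $H_\ell$ with $|\tau|\ge2$. This is the condition of Chandrasekhar and Jackson (2014), written with the expected numbers of formed subgraphs.

### 3.2. Resolved models

Let $\mathcal A$ be a class of graphs that contains the types and is closed under relabeling. Two graphs in $\mathcal A$ are *related* if they have a common principal cover. Start from the connected graphs in $\mathcal A$ that embed in a type. Let $\mathcal G$ be the set of graphs reached from these by chains of related graphs, taken up to isomorphism.

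A sequence is *resolved at order $L$* if $\mathcal A$ can be chosen so that:

1. every $F\in\mathcal A$ has a principal decomposition;
2. if $\tau$ is a principal cover of some $F\in\mathcal A$, then $\cup\sigma\in\mathcal A$ for all nonempty $\sigma\subset\tau$;
3. every graph in $\mathcal G$ has at most $L$ nodes.

The definition allows almost all observed copies of a type to be incidental. It asks that the pieces from which they are typically assembled be types themselves, and that each relevant pattern be confounded with only finitely many others.

**Proposition 1 (Classes of Resolved Models).** *Each of the following conditions implies that the sequence is resolved at order $e_*v_*$.*

*(a) Hidden subgraphs. The link is a type, $\lambda_L\asymp\rho$, and $\kappa(P)\ll\rho^{|P|}$ whenever $|P|\ge2$. This holds for every list of types if $p_L$ is bounded away from zero.*

*(b) Comparable frequencies. We have $w_1\asymp\dots\asymp w_k$, and one of the following holds.*

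- *(b1) Every connected induced subgraph of a type is a type, and $\rho^i\not\asymp n^j$ for all integers $j$ and $1\le i<e_*$.*
- *(b2) The types are the link and any trees, cycles and cliques, and $\rho\not\asymp n^{-(v(H)-2)/(|H|-1)}$ for each type $H$ with $|H|\ge2$.*

*(c) Graded frequencies. Every graph $P$ with $\kappa(P)\asymp\pi(P)$ is a copy, and $w(\{P\})\gg w(\{c\})$ for all copies $c\supsetneq P$.*

*(d) Sparse models. The sequence is relatively sparse, and $w_\ell\gtrsim w_j$ whenever $H_\ell$ embeds in $H_j$.*

### 3.3. Informative models

Put $d_F^2=\pi(F)/n^{v(F)}$, and let $A_F$ be row $F$ of $A$. Define
$$Q=\sum_F A_F'A_F/d_F^2,\qquad \delta^2=\sum_\ell (Q^{-1})_{\ell\ell}/\lambda_\ell^2 ,$$
where $F$ runs over the connected graphs that embed in a type, up to isomorphism. The rows $A_{H_\ell}$ form a triangular matrix with unit diagonal, so $Q$ is invertible.

A sequence is *informative* if $\delta\to0$. Suppose, for instance, that $w_\ell\gtrsim w_j$ whenever $H_\ell$ embeds in $H_j$. Then the triangular matrix $(A_{H_\ell j}\lambda_j/\lambda_\ell)$ and its inverse are bounded, and so
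$$\delta^2\lesssim\max_\ell\mu(H_\ell)/w_\ell^2 .\tag{3.1}$$

## 4. SUGM Estimation

### 4.1. An algorithm

Let $\alpha(B)$ be the probability that no link of $B$ is in $g$. Let $\widehat\alpha(B)$ be the fraction of relabelings of $B$ with no link in $g$. Both equal one at $B=\emptyset$.

Since $-\log\alpha(B)$ is the sum of $\lambda_c$ over copies sharing a link with $B$, inclusion–exclusion gives $\kappa(F)=\sum_{B\subset F}(-1)^{|B|}\log\alpha(B)$. The sample version and its linearized error are
$$\widehat\kappa(F)=\sum_{B\subset F}(-1)^{|B|}\log\widehat\alpha(B),\qquad \psi_F=\sum_{B\subset F}(-1)^{|B|}\frac{\widehat\alpha(B)}{\alpha(B)} .$$

From now on, $\widehat\kappa$, $\psi$ and the rows of $A$ are indexed by the connected graphs with at most $L$ nodes, up to isomorphism. Let $D(\lambda)=\mathrm{Diag}(d_F^2)$, and let $\Sigma(\lambda)$ be the covariance matrix of $\psi$. It is explicit, because $B$ and $B_1$ are both absent with probability $\alpha(B\cup B_1)$.

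**Algorithm**

1. For each connected $F$ that embeds in a type, let $\widehat\pi(F)$ be the maximum of $\prod_P|\widehat\kappa(P)|$ over partitions of $F$ into connected parts. Summing over these $F$, let $\widetilde\lambda$ minimize
$$\sum_F n^{v(F)}\big(\widehat\kappa(F)-A_F\widetilde\lambda\big)^2/\widehat\pi(F).$$
2. Set $\varepsilon=(\delta(\widetilde\lambda)+1/n)^{1/2}$ and $\Omega=\Sigma(\widetilde\lambda)+\varepsilon D(\widetilde\lambda)$.
3. Report
$$\widehat I=A'\Omega^{-1}A,\qquad \widehat\lambda=\widehat I^{-1}A'\Omega^{-1}\widehat\kappa,\qquad \widehat p_\ell=1-e^{-\widehat\lambda_\ell}.$$

If a step is undefined, report any value. The algorithm needs no knowledge of the orders of the parameters, and for fixed $L$ it takes polynomially many arithmetic operations.

### 4.2. Estimation of resolved models

**Theorem 1 (Consistency, Asymptotic Normality and Efficiency).** *Consider a sequence that is resolved at order $L$ and informative. Write $\lambda_u=\lambda+I^{-1/2}u$ for $u\in\mathbb R^k$, and let $Z$ be standard normal in $\mathbb R^k$.*

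*(i) With $A$ and $\Sigma$ restricted to $\mathcal G$,*
$$I\sim J:=A_{\mathcal G}'\Sigma_{\mathcal G}^{-1}A_{\mathcal G}.$$
*Also, $\widehat I\sim I$ in probability.*

*(ii) For every $\ell$, $\widehat p_\ell/p_\ell\to1$ in probability, and*
$$I^{1/2}(\widehat\lambda-\lambda)=I^{-1/2}S+o_p(1)\rightsquigarrow Z .$$

*(iii) The model is locally asymptotically normal: for each fixed $u$,*
$$\log\frac{\mathrm P_{\lambda_u}(g)}{\mathrm P_\lambda(g)}=u'I^{-1/2}S-\tfrac12|u|^2+o_p(1).$$

*(iv) Let $\Phi\ge0$ have closed, convex, symmetric sublevel sets. Every estimator $T$ satisfies*
$$\sup_{\mathcal U\text{ finite}}\ \liminf_n\ \max_{u\in\mathcal U}\ \mathrm E_{\lambda_u}\Phi\big(I^{1/2}(T-\lambda_u)\big)\ \ge\ \mathrm E\Phi(Z).$$
*Equality holds for $T=\widehat\lambda$ when $\Phi$ is bounded and continuous.*

*If a resolved sequence is not informative, there is a sequence $\lambda^*$ with $\lambda^*_\ell\asymp\lambda_\ell$ such that no estimator is ratio consistent under both.*

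Part (iv) compares $\widehat\lambda$ with all estimators, whatever their computational cost.

The proof compares two finite-dimensional spaces. One is spanned by the observable statistics $\psi_F$, $F\in\mathcal G$. The other is spanned by conditional expectations, given $g$, of centered counts of the unobserved decompositions of those graphs. The score is close to the second space. We show that the first space nearly lies inside the second and has at least its dimension. Hence the two nearly coincide, and no conditional expectation has to be computed.

### 4.3. Estimation of sparse models

Proposition 1(d) leaves out sparse models in which a type is much rarer than one containing it. The next result includes them.

Let $Y_\ell$ count the copies of $H_\ell$ in $g$ that lie in no larger copy in $g$. These are the counts of Chandrasekhar and Jackson (2014). Let $\check\lambda$ minimize $\sum_\ell(Y_\ell-\mathrm E_\theta Y_\ell)^2/Y_\ell$ over those $\theta$ with $N(H_\ell)\theta_\ell/Y_\ell\in[1/2,2]$ for all $\ell$.

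**Theorem 2 (Efficiency under Relative Sparsity).** *For every relatively sparse sequence, $I\sim\mathrm{Diag}(N(H_\ell)/\lambda_\ell)$. Parts (ii)–(iv) of Theorem 1 hold with $\check\lambda$ in place of $\widehat\lambda$.*

The bias correction is needed. Links and triangles with $p_L=n^{-3/5}$ and $p_T=n^{-8/5}$ are relatively sparse. Yet the triangle count has bias of order $n^{6/5}$ and, by (A.5) below, standard deviation of order $n^{7/10}$. Relative sparsity alone therefore does not give the uncorrected count a normal limit centered at the truth.

### 4.4. The information in closed form

Let $r=e^\rho-1$ and $s=r+n\kappa(\text{two-star})$. For a link $e$, and for connected $F$ with $|F|\ge2$ and $j(F)$ nodes of degree one, put
$$\gamma_e=r+\sum_{c\ni e}\lambda_c(|c|-1),\qquad \gamma_F=r^{|F|-j(F)}s^{j(F)} .$$

**Corollary 1.** *For any list of types, an informative sequence satisfying Proposition 1(a) has*
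$$I\sim\sum_F N(F)\,A_F'A_F/\gamma_F ,$$
*where $F$ runs over the connected graphs that embed in a type, up to isomorphism.*

**Corollary 2.** *Consider links and triangles with $np_T=O(p_L)$ and $n^3p_T^2\gg p_L^3$. Exclude the case in which both $p_L\asymp n^{-1/2}$ and $p_T\asymp n^{-3/2}$. Then Theorem 1 applies with $L=3$, and $(I^{-1})_{TT}\sim V_T$ as in (2.1). In particular, $(\widehat p_T-p_T)/\sqrt{V_T}\rightsquigarrow\mathcal N(0,1)$.*

**Corollary 3.** *Consider links, triangles and 4-cliques with weights of the same order and $n^{-1/2}\ll\rho\ll n^{-2/5}$. Then Theorem 1 applies, and*
$$(I^{-1})_{TT}\sim(p_L+np_T)^3\Big/\binom n3 .$$
*Generalized least squares on the $\widehat\kappa(F)$ with $v(F)\le4$ has the larger variance $\rho^3/\binom n3$.*

In Corollary 3 the gain comes from triangles with 4-cliques attached to their sides. These graphs have $\kappa(F)=0$ at every parameter value. They help by removing the noise due to links that visibly came from 4-cliques.

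## 5. Conclusion

In resolved and informative SUGMs, finitely many subgraph statistics carry asymptotically all the information in the network, and a two-step least squares estimator extracts it. In relatively sparse SUGMs, corrected counts do the same.

The results do not cover every SUGM. We make no efficiency claim at critical orders such as $p_L\asymp n^{-1/2}$, $p_T\asymp n^{-3/2}$. Nor do we cover non-sparse models whose typical pieces are missing from the list of types or are much too rare, or models with node covariates.

## Appendix A. Proofs

We write $\|\cdot\|$ for the $L^2$ norm, $\Pi=\mathrm E[\,\cdot\mid g]$, and $|a|_\lambda^2=\sum_\ell a_\ell^2/\lambda_\ell^2$. Constants $C$ do not depend on $n$.

### A.1. Covers

Counting copies shows that $\kappa(F)\asymp n^{-v(F)}\max\{w_\ell:F\text{ embeds in }H_\ell\}$, with $\kappa(F)=0$ if there is no such type. Hence, for $F\subset H_\ell$,
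$$\mu(F)\gtrsim w_\ell,\qquad\text{and}\qquad\mu(F)\gtrsim w_\ell^2\ \text{ if $F$ is disconnected.}\tag{A.1}$$
In particular, $\kappa(F)\ll\pi(F)$ for disconnected $F$.

Restricting a partition gives $\pi(F)\lesssim\pi(F_1)\lesssim1$ for $F_1\subset F$. Also, $\pi$ is supermultiplicative over link-disjoint unions. Deleting repeated links therefore gives
$$\prod_{i=1}^j\pi(F_i)\le C^j\pi(F)\qquad\text{if }F_1\cup\dots\cup F_j=F.\tag{A.2}$$

Call $F$ *abundant* if $\mu(F_1)\to\infty$ for every graph $F_1\subset F$. Subgraphs of types are abundant by (A.1).

**Lemma A.1.** *Every graph $F$ has a principal cover, and every cover has $w(\tau)\lesssim\mu(F)$. Let $\tau$ be principal, and choose any graphs $P_c\subset c\cap F$, $c\in\tau$, with union $F$.*

*(a) We have $\prod_c\kappa(P_c)\asymp\pi(F)$, $\kappa(P_c)\asymp\pi(P_c)$ and $w(\{c\})\asymp n^{v(P_c)}\kappa(P_c)$. The nodes of $c$ outside $P_c$ belong neither to $F$ nor to another member of $\tau$.*

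*(b) If $\rho\to0$, then $\tau$ is minimal, so the $P_c$ can be chosen to partition $F$.*

*(c) $F$ is connected if and only if $\cup\tau$ is. $F$ is abundant if and only if $w(\sigma)\to\infty$ for all nonempty $\sigma\subset\tau$.*

*Proof.* For any cover and any such $P_c$,
$$w(\tau)\le n^{v(F)}\prod_c\lambda_cn^{v(c)-v(P_c)}\lesssim n^{v(F)}\prod_c\kappa(P_c)\le n^{v(F)}\prod_c\pi(P_c)\lesssim\mu(F).$$
To attain this order, take a maximizing partition and extend each part, using new nodes, to a copy of largest weight.

For a principal cover, all terms in the display have the same order. The first inequality loses a factor $n$ unless the statement about nodes holds. This proves (a).

If $c$ can be dropped from a cover, then $w(\tau)\le n^{v(c)-2}\lambda_cw(\tau\setminus c)\lesssim\rho\,w(\tau\setminus c)$. This proves (b).

By (a), each $P_c$ is connected, and members of $\tau$ meet only at nodes of their $P_c$. This gives the first claim in (c).

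Any $F_1\subset F$ is covered by the set $\sigma$ of members sharing a link with it, so $\mu(F_1)\gtrsim w(\sigma)$. This gives one direction of the second claim. For the other, put $F_\sigma=\bigcup_{c\in\sigma}P_c$. By (a),
$$w(\sigma)\asymp n^{v(F_\sigma)}\prod_{c\in\sigma}\kappa(P_c).$$
The product has order $\pi(F_\sigma)$. Otherwise (A.2) would give $\prod_{c\in\tau}\kappa(P_c)\ll\pi(F)$, contrary to (a). Hence $w(\sigma)\asymp\mu(F_\sigma)$. ∎

It follows that every graph in $\mathcal G$ is connected and abundant.

### A.2. Expansion of the statistics

Put $r_c=e^{\lambda_c}-1$ and $y_c=\xi_c/p_c-1$. Let $r_\tau$ and $y_\tau$ be their products over $c\in\tau$. The $y_\tau$ are centered and orthogonal, with $\|y_\tau\|^2=1/r_\tau$. The observed score is the conditional expectation of the complete-data score (Louis, 1982), so
$$S_\ell=\Pi\sum_{c\in G_\ell}y_c .$$

The *shape* of $\tau$ is its class under relabeling. Let $\bar y_\tau$ be the average of $y_\tau$ over this class, and let $Z_\tau=\bar y_\tau/\|\bar y_\tau\|$. Then $\|\bar y_\tau\|^2\asymp1/w(\tau)$, and the $Z_\tau$ of distinct shapes are orthonormal. Define
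$$h_F(\tau)=(-1)^{|\tau|}\sum_{B\subset F}(-1)^{|B|}\mathbf 1\{\text{each }c\in\tau\text{ shares a link with }B\}.$$
Let $\eta_F(\tau)$ be the sum of $h_{F_1}(\tau)$ over relabelings $F_1$ of $F$, and put $X_F=\psi_F/d_F$.

**Lemma A.2.**

*(a) We have $h_F(\tau)=0$ unless $\tau$ covers $F$, and $h_F(\tau)=1$ if the sets $c\cap F$ partition $F$. Moreover,*
$$\psi_F=N(F)^{-1}\sum_\tau\eta_F(\tau)r_\tau y_\tau,\qquad \mathrm E[\psi_FS']=A_F .$$
*Thus $X_F=\sum_{\text{shapes}}b_F(\tau)Z_\tau$, where $b_F(\tau)$ is $\eta_F(\tau)$ times a positive factor of order $(w(\tau)/\mu(F))^{1/2}$.*

*(b) For all $j$ and $n$, $\sum_{|\tau|=j}b_F(\tau)^2\le C^j/j!$.*

*(c) If $|\theta-\lambda|_\lambda\le1/2$, then $|\Sigma(\theta)_{FF_1}-\Sigma(\lambda)_{FF_1}|\le C|\theta-\lambda|_\lambda d_Fd_{F_1}$.*

*Proof.* (a) We have
$$\frac{\mathbf 1\{B\cap g=\emptyset\}}{\alpha(B)}=\prod_{c:\,c\cap B\ne\emptyset}(1-r_cy_c).$$
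Expanding, taking the alternating sum over $B$, and averaging over relabelings gives the formula for $\psi_F$.

If a member of $\tau$ shares no link with $F$, every term of $h_F(\tau)$ vanishes. If a link of $F$ is uncovered, adding or removing it from $B$ cancels terms in pairs. If the $c\cap F$ partition $F$, the sum factors into $|\tau|$ factors equal to $-1$. Finally, $h_F(\{c\})=\mathbf 1\{F\subset c\}$, which gives the covariance with $S$.

(b) A configuration with $j$ members covers at most $(je_*)^{|F|}$ relabelings of $F$, and $|h_F|\le2^{|F|}$. Therefore
$$\sum_{|\tau|=j}\eta_F(\tau)^2r_\tau\le C^jN(F)\sum_{\tau\text{ covers }F,\ |\tau|=j}r_\tau .$$
Assign each link of $F$ to a member containing it. This yields a partition with some number $i\le|F|$ of parts. Summing over the members that receive a part gives $O(\pi(F))$. Summing over the remaining members gives at most $(C\rho)^{j-i}/(j-i)!$. The display is thus at most $C^j\mu(F)/j!$, and $N(F)^2d_F^2\asymp\mu(F)$.

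(c) By (a), $\Sigma_{FF_1}=\sum_\tau\eta_F(\tau)\eta_{F_1}(\tau)r_\tau/(N(F)N(F_1))$. Passing to $\theta$ changes $r_\tau$ by a relative amount at most $C^{|\tau|}|\theta-\lambda|_\lambda$. Apply Cauchy–Schwarz and (b). ∎

We use the following consequence repeatedly. The $X_F$ are bounded in $L^2$, and large shapes contribute uniformly little to them. Among the remaining finitely many shapes, only principal covers of relabelings of $F$ contribute in the limit.

**Lemma A.3.** *For connected $F$, $\widehat\kappa(F)-\kappa(F)=\psi_F+O_p(n^{-1/2}d_F)$.*

*Proof.* Möbius inversion gives
$$\widehat\alpha(B)/\alpha(B)=1+\sum_{\emptyset\ne B_1\subset B}(-1)^{|B_1|}\psi_{B_1}.$$
For large $K$, the event that $|\psi_B|\le Kd_B$ for all nonempty $B\subset F$ has probability close to one. Since $d_B=O(1/n)$, we may expand the logarithms on this event.

The alternating sum over $B\subset F$ removes every monomial $\psi_{B_1}\cdots\psi_{B_j}$ unless $\bigcup B_i=F$. The linear term is $\psi_F$. Connectedness of $F$ gives $\sum_iv(B_i)\ge v(F)+j-1$. By (A.2), the terms of degree $j$ total at most $(CK)^jn^{-(j-1)/2}d_F$. Sum over $j\ge2$. ∎

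**Lemma A.4.** *Fix finitely many connected abundant graphs. Any linear combination of their $X_F$ with bounded coefficients and variance tending to one converges to $\mathcal N(0,1)$.*

*Proof.* By Lemmas A.1(c) and A.2, it suffices to consider finitely many shapes $\tau$ with $\cup\tau$ connected and $w(\sigma)\to\infty$ for all nonempty $\sigma\subset\tau$. We show that their $Z_\tau$ converge to independent standard normals.

Expand a mixed moment as a sum over labeled configurations $\tau_1,\dots,\tau_j$. A term vanishes unless each copy that occurs does so at least twice. Also, $|\mathrm E(r_cy_c)^i|\lesssim\lambda_c$ for $i\ge2$. Hence each of the finitely many overlap patterns contributes
$$O\Big(w(\tau_1\cup\dots\cup\tau_j)\Big/\prod_iw(\tau_i)^{1/2}\Big).$$

For a node or copy, let $m\ge2$ be the number of the $\tau_i$ in which it occurs. Let $V_i(t)$ and $\tau_i(t)$ be the nodes and the members of $\tau_i$ with $1-2/m>t$. Then
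$$\sum_i\log w(\tau_i)-2\log w(\tau_1\cup\dots\cup\tau_j)=\sum_i\int_0^1\Big[|V_i(t)|\log n+\sum_{c\in\tau_i(t)}\log\lambda_c\Big]dt .$$
The set $V_i(t)$ contains all nodes of $\tau_i(t)$. So the bracket tends to infinity if $V_i(t)$ is nonempty, and is zero otherwise.

Only patterns in which each node occurs exactly twice survive. In such a pattern, connectedness forces two configurations that share a copy to be equal. The surviving patterns are therefore node-disjoint identical pairs. These give the Gaussian moments. ∎

### A.3. Approximation of the score

**Lemma A.5.** *For a resolved sequence, the covariance matrix of $(X_F)_{F\in\mathcal G}$ has eigenvalues bounded away from zero. With $V=\mathrm{span}\{X_F:F\in\mathcal G\}$, uniformly in $a\in\mathbb R^k$,*
$$a'(I-J)a=\mathrm{dist}(a'S,V)^2\le o(1)\,a'Ia+C|a|_\lambda^2 .\tag{A.3}$$

*Proof.* For each $F\in\mathcal A$ fix a principal decomposition $\beta(F)$, whose shape depends only on the isomorphism class of $F$. Let
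$$U=\mathrm{span}\{\Pi\bar y_{\beta(F)}:F\in\mathcal G\}.$$

*Step 1: identities between conditional expectations.* For a function $f$ of the network, let $T_Ff(g)=f(g\cup F)$. Put
$$\nabla_\tau=\prod_{c\in\tau}(T_c-1)=\sum_{\emptyset\ne\sigma\subset\tau}(-1)^{|\tau\setminus\sigma|}(T_{\cup\sigma}-1).$$
Independence gives $\mathrm E[f(g)\prod_{c\in\sigma}\xi_c/p_c]=\mathrm E[T_{\cup\sigma}f(g)]$. Hence $\mathrm E[y_\tau f(g)]=\mathrm E[\nabla_\tau f(g)]$.

So any linear relation among the operators $\nabla_\tau$ also holds among the variables $\Pi y_\tau$. Averaging over relabelings, it holds among the $\Pi\bar y_\tau$.

*Step 2: a triangular expansion.* Suppose $\cup\sigma\in\mathcal A$ for all nonempty $\sigma\subset\tau$. By condition 2 of the definition, $\nabla_{\beta(F)}$ equals $T_F-1$ plus a combination of operators $T_{F_1}-1$ with $F_1\in\mathcal A$ and $F_1\subsetneq F$. Induction on $|F|$ then gives integers $t_F$, independent of $n$, with
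$$\nabla_\tau=\sum_{F\in\mathcal A,\ F\subset\cup\tau}t_F\nabla_{\beta(F)} .\tag{A.4}$$
Here the sum is over labeled graphs.

Apply both sides to the function $\mathbf 1\{F\subset\cdot\}$ and evaluate at the empty network. A configuration contributes zero unless it covers $F$, and $\beta(F)$ contributes one. So if $t_F\ne0$, either $\tau$ covers $F$, or $\beta(F^+)$ covers $F$ for some $F^+\supsetneq F$ with $t_{F^+}\ne0$.

Iterating, there are $F_1,\dots,F_j=F$ in $\mathcal A$ such that $\tau$ covers $F_1$ and $\beta(F_i)$ covers $F_{i+1}$. By Lemma A.1,
$$w(\tau)\lesssim\mu(F_1)\lesssim\dots\lesssim\mu(F_j).$$

Now let $\tau$ be a principal cover of some $F_0\in\mathcal G$. By condition 2, (A.4) applies. Consider a term with $t_F\neq0$. If $\mu(F)\asymp w(\tau)$, all covers in its chain are principal, so $F\in\mathcal G$. Otherwise $\|\bar y_{\beta(F)}\|\ll\|\bar y_\tau\|$. By Step 1, $\mathrm{dist}(\Pi Z_\tau,U)\to0$.

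Since $X_{F_0}=\Pi X_{F_0}$, Lemma A.2 now gives $\mathrm{dist}(X_{F_0},U)\to0$.

*Step 3: counting dimensions.* Consider the bounded matrix $(b_F(\beta(F_1)))_{F_1,F\in\mathcal G}$. An entry vanishes unless $F$ embeds in $F_1$, so the matrix is triangular. Its diagonal entries have order one, because $\eta_F(\beta(F))=1$. Its inverse is therefore bounded. Bessel's inequality gives $\|\sum_Fz_FX_F\|\gtrsim|z|$, which is the eigenvalue claim.

Together with Step 2, this shows that orthogonal projection onto $U$ moves each $f\in V$ by $o(\|f\|)$, uniformly. The projection is thus injective on $V$. It maps $V$ onto $U$, since $\dim U\le|\mathcal G|=\dim V$. Consequently $\mathrm{dist}(f,V)=o(\|f\|)$ uniformly over $f\in U$.

*Step 4: the score.* We have $a'S=\sum_\ell a_\ell N(H_\ell)\Pi\bar y_{\{H_\ell\}}$. Apply (A.4) with $\tau=\{H_\ell\}$. Terms with connected $F$ lie exactly in $U$. By (A.1), a term with disconnected $F$ has norm $O(|a_\ell|N(H_\ell)/w_\ell)=O(|a_\ell|/\lambda_\ell)$. Thus $\mathrm{dist}(a'S,U)\lesssim|a|_\lambda$, and Step 3 gives the inequality in (A.3).

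By Lemma A.2(a), the projection of $a'S$ onto $V$ has squared norm $a'Ja$. This gives the equality. ∎

### A.4. From the score to the likelihood

**Lemma A.6.** *Suppose $|I^{-1/2}u|_\lambda\to0$ for each $u$. Suppose also that, along every sequence $\theta$ with $|\theta-\lambda|_\lambda\to0$, we have $I(\theta)\sim I$ and the estimator $\widehat\lambda$ satisfies Theorem 1(ii) under $\theta$. Then Theorem 1(iii) and (iv) hold.*

*Proof.* Fix $u$. For $t\in[0,1]$ let $\mathrm P_t=\mathrm P_{\lambda_{tu}}$ and $S_t=\partial_t\log\mathrm P_t(g)$. These laws have a common finite support. Put $\Delta=u'I^{1/2}(\widehat\lambda-\lambda)$. The hypotheses give
$$\sup_t\mathrm E_tS_t^2=O(1),\qquad S_t=\Delta-t|u|^2+o_p(1)\ \text{ under }\mathrm P_t .$$

Let $f_t(g)=\mathrm P_t(g)\exp(-t\Delta+t^2|u|^2/2)\mathbf 1\{|\Delta|\le K\}$. Differentiating in $t$ gives
$$\sum_g|f_1(g)-f_0(g)|\le C_K\int_0^1\mathrm E_t\Big[\big|S_t-\Delta+t|u|^2\big|\,\mathbf 1\{|\Delta|\le K\}\Big]dt .$$
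The variable in brackets tends to zero in probability and is uniformly bounded in $L^2$. So the right side tends to zero. Since $\Delta$ is tight under $\mathrm P_0$, we obtain $\log(\mathrm P_1/\mathrm P_0)=\Delta-|u|^2/2+o_p(1)$. With (ii), this is (iii).

The Hájek–Le Cam theorem states that the expansion in (iii), with a standard normal limit for $I^{-1/2}S$, implies the inequality in (iv) (van der Vaart and Wellner, 1996, Theorem 3.11.5). Equality holds for $\widehat\lambda$ because $I^{1/2}(\widehat\lambda-\lambda_u)\rightsquigarrow Z$ under each $\lambda_u$. ∎

### A.5. Proof of Theorem 1

*Information.* By Lemma A.2 and Cauchy–Schwarz, $(A_Fa)^2\lesssim d_F^2\,a'Ia$. Hence $a'Qa\lesssim a'Ia$. Bounding an eigenvalue by the trace gives $|a|_\lambda^2\le\delta^2a'Qa$.

So $\delta\to0$ and (A.3) imply $I\sim J$. They also imply that any normalized combination of the scores is within $o(1)$ of $V$. Lemmas A.4 and A.5 then give $I^{-1/2}S\rightsquigarrow Z$.

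*The preliminary estimate.* If a connected $P$ embeds in a type, then $d_P=\pi(P)/\mu(P)^{1/2}\ll\pi(P)$. By Lemma A.3, $\widehat\kappa(P)=\kappa(P)+o_p(\pi(P))$. For large $n$, maximizing partitions have connected parts. Hence $\widehat\pi(F)/\pi(F)\to1$ in probability.

The least squares criterion is $O_p(1)$ at the true parameter. It follows that $(\widetilde\lambda-\lambda)'Q(\widetilde\lambda-\lambda)=O_p(1)$, and so $|\widetilde\lambda-\lambda|_\lambda=O_p(\delta)$.

Consequently $D(\widetilde\lambda)\sim D$ and $\delta(\widetilde\lambda)/\delta\to1$ in probability. Thus $\varepsilon$ and $\delta/\varepsilon$ are $o_p(1)$. By Lemma A.2(c), with probability tending to one,
$$\Sigma+\tfrac12\varepsilon D\ \preceq\ \Omega\ \preceq\ \Sigma+2\varepsilon D .$$

*The final estimate.* Take any deterministic vectors $b=b_n$ with $b'I^{-1}b=1$. For every fixed $z$ with $A'z=b$, Lemma A.2(a) gives
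$$\|z'\psi-b'I^{-1}S\|^2=z'\Sigma z-1 .\tag{$*$}$$
Let $z_*=\Sigma_{\mathcal G}^{-1}A_{\mathcal G}J^{-1}b$, extended by zeros. Then $A'z_*=b$ and $z_*'\Sigma z_*=b'J^{-1}b\to1$. By Lemma A.5, $z_*'Dz_*=O(1)$.

We have $b'\widehat\lambda=\widehat z'\widehat\kappa$, where $\widehat z$ minimizes $z'\Omega z$ subject to $A'z=b$. The minimum is $b'\widehat I^{-1}b$. With probability tending to one,
$$1\le\widehat z'\Sigma\widehat z\le\widehat z'\Sigma\widehat z+\tfrac12\varepsilon\,\widehat z'D\widehat z\le b'\widehat I^{-1}b\le z_*'\Omega z_*=1+o_p(1).$$
Since $b$ is arbitrary, polarization gives $\widehat I\sim I$ in probability. This completes (i).

The display also gives $\widehat z'D\widehat z=o_p(1/\varepsilon)$. By $(*)$ and the triangle inequality, applied at the realized value of $\widehat z$, it gives $(\widehat z-z_*)'\Sigma(\widehat z-z_*)=o_p(1)$.

The vector $\psi$ lies in the range of $\Sigma$ almost surely. With $\Sigma^+$ the pseudoinverse, $\mathrm E[\psi'\Sigma^+\psi]=\mathrm{rank}\,\Sigma=O(1)$. Cauchy–Schwarz therefore gives $(\widehat z-z_*)'\psi=o_p(1)$. By Lemma A.3,
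$$b'(\widehat\lambda-\lambda)=\widehat z'\psi+O_p\big((\widehat z'D\widehat z/n)^{1/2}\big)=b'I^{-1}S+o_p(1),$$
where we used $\varepsilon n\ge\sqrt n$.

Taking $b$ to be the columns of $I^{1/2}$ proves the expansion in (ii). It implies $|\widehat\lambda-\lambda|_\lambda=O_p(\delta)$, and hence ratio consistency.

*Efficiency.* The hypotheses depend only on the orders of the parameters. So (i) and (ii) hold along every $\theta$ with $|\theta-\lambda|_\lambda\to0$. Lemmas A.2(c) and A.5 give $J(\theta)\sim J$, and so $I(\theta)\sim I$. Lemma A.6 gives (iii) and (iv).

*Sequences that are not informative.* Along a subsequence there are vectors $a$ with $|a|_\lambda=1/2$ and $a'Qa=O(1)$. Lemma A.5 gives $a'Ja\lesssim a'Qa$, and hence $a'Ia\lesssim a'Qa+|a|_\lambda^2$.

The same bound holds along $\lambda+t_na$ for every sequence $t_n\in[0,1]$, since the orders are unchanged. Thus $\sup_{t\in[0,1]}a'I(\lambda+ta)a=O(1)$. Integrating the score, the total variation distance between $\mathrm P_\lambda$ and $\mathrm P_{\lambda+ta}$ is at most $Ct$.

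For a small fixed $t>0$ this is at most $1/2$. An estimator that was ratio consistent under both $\lambda$ and $\lambda^*=\lambda+ta$ would give a test with vanishing errors, a contradiction. ∎

### A.6. Proof of Proposition 1

*(a)* Here $\pi(F)\asymp\rho^{|F|}$. Let $\mathcal A$ be all graphs. The decomposition into links is principal, which gives conditions 1 and 2.

By Lemma A.1(a), each member of a principal cover shares exactly one link with $F$. Related graphs have the same order of $n^{v(F)}\rho^{|F|}$. If $\rho\to0$, they also have the same number of links, by Lemma A.1(b). In either case they have the same number of nodes, so condition 3 holds with $L=v_*$.

When $\rho\asymp1$, we have $\kappa(P)=O(1/n)$ for $|P|\ge2$. This proves the last sentence of (a). It also lets us assume $\rho\to0$ in (b) and (c).

*(b)* Put $m=n^2\rho\asymp w_\ell$. For a finite indexed family $\mathcal P$ of graphs let
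$$x(\mathcal P)=\sum_{P\in\mathcal P}v(P)-v(\cup\mathcal P),\qquad \omega(\mathcal P)=m^{|\mathcal P|}n^{-x(\mathcal P)} .$$
Replacing members by subgraphs cannot increase $x$. For a partition of $F$ we have $n^{v(F)}\prod\kappa(P)\lesssim\omega(\mathcal P)$, with equal orders if all parts embed in types. Merging a subfamily $\mathcal S$ of the parts multiplies $\omega$ by $m/\omega(\mathcal S)$.

Call a graph *rigid* if all its partitions with at least two parts have $\omega\ll m$. Rigid graphs are connected. Call a family *loose* if all its subfamilies with at least two members have $\omega\gg m$. Since $m\lesssim n^2$, two members of a loose family share at most one node.

*Claim 1. If $\beta$ is a loose family of rigid graphs, every other partition $\mathcal P$ of $\cup\beta$ has $\omega(\mathcal P)\ll\omega(\beta)$.*

Suppose $B\in\beta$ is split among parts $P_1,\dots,P_j$ with $j\ge2$. Then $\omega(\{P_i\})\le\omega(\{P_i\cap B\})\ll m$, so merging these parts raises the order of $\omega$. Repeat until no member of $\beta$ is split. The result is $\beta$ or a proper coarsening of it. By looseness, a proper coarsening has smaller order than $\beta$. The claim follows.

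*Claim 2. Each type is the union of a loose family of rigid copies, which we call its blocks.*

Under (b1), take a partition whose $\omega$ has maximal order. Splitting one part or merging several changes $\omega$ by a factor $m^{\pm i}n^j$ with $1\le i<e_*$. This factor is not of order one, so it tends to zero. Thus the parts are rigid and the family is loose. The parts are connected. They are also induced, because two parts share at most one node. Hence they are copies.

Under (b2), let $H$ be a type with $|H|\ge2$. Put $d=(|H|-1)/(v(H)-2)$ and $t=\rho n^{1/d}$. Every subgraph $P$ of a tree, cycle or clique $H$ satisfies $|P|-1\le d(v(P)-2)$. So every partition of $H$ has $\omega(\mathcal P)\le mt^{|\mathcal P|-1}$, with equality for the partition into links. If $t\to0$, then $H$ is rigid. If $t\to\infty$, the partition into links dominates all others and is therefore loose. This proves Claim 2.

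Let $\mathcal A$ consist of the unions $F=\cup\beta$ of loose families of rigid copies. It contains the types by Claim 2. By Claim 1, $\beta$ is a principal decomposition of $F$.

By Claim 1 and Lemma A.1, a principal cover of $F$ has one member $c_B\supset B$ for each $B\in\beta$. Its members overlap in exactly the nodes in which the $B$ do. Take a nonempty $\mathcal S\subset\beta$, and for each $B\in\mathcal S$ a nonempty family $\mathcal B_B$ of blocks of $c_B$. The combined family has
$$\omega\ \ge\ n^{-x(\mathcal S)}\prod_{B\in\mathcal S}\omega(\mathcal B_B)=\omega(\mathcal S)\prod_{B\in\mathcal S}\frac{\omega(\mathcal B_B)}m .$$
This is $\gg m$ if the combined family has at least two members. So the blocks of any subfamily of the cover form a loose family, which proves condition 2.

Related graphs have the same number of blocks, namely the size of their common principal cover. Graphs in $\mathcal G$ therefore have at most $e_*$ blocks and at most $e_*v_*$ nodes.

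*(c)* Let $\mathcal A$ be the graphs that embed in a type. Each part $P$ of a maximizing partition has $\kappa(P)\asymp\pi(P)$. So $P$ is a copy with $\lambda_P\asymp\kappa(P)$, and the partition is a principal decomposition.

In a principal cover, choose the $P_c$ to partition $F$. Lemma A.1(a) and the hypothesis force $c=P_c$. Every principal cover of $F$ is thus a decomposition of $F$. This gives condition 2, and shows that related graphs are equal.

*(d)* Take a type $H$ with $|H|\ge2$. Cover each of its links by a copy of largest weight whose other nodes are new. Relative sparsity gives $\rho^{|H|}\ll\lambda_H\lesssim\rho/n$. So every relatively sparse sequence has $\rho\to0$.

Let $\mathcal A$ be the set of copies. A principal cover of $H_\ell$ is minimal and has weight $\gtrsim w_\ell$. By relative sparsity, it is a single copy containing $H_\ell$. Its weight is $\lesssim w_\ell$ by hypothesis, so $\{H_\ell\}$ is principal too. All three conditions follow. ∎

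### A.7. Proof of Theorem 2

As just shown, $\rho\to0$. Let $\widetilde Y_\ell=\sum_{c\in G_\ell}\xi_c$ and $R=Y_\ell-\widetilde Y_\ell$. We first prove
$$\mathrm E|R|=o(w_\ell),\qquad \mathrm{Var}\,R=o(w_\ell).\tag{A.5}$$

*Step 1: extensions are rare.* Fix a graph $\Gamma$. Let $f$ range over copies that share a link with $\Gamma$ but are not contained in it. Let $\tau$ range over minimal covers of $f\setminus\Gamma$. We claim that
$$\sum_{f,\tau}\prod_{c\in\tau}\lambda_c\to0.\tag{A.6}$$

If a member of $\tau$ contains $f$, then $\tau$ is a single copy sharing a link with $\Gamma$. These terms total $O(\rho)$. If $f\cap\Gamma$ touches all nodes of $f$, there are $O(1)$ choices of $f$, and these terms also total $O(\rho)$.

Otherwise, relabel $f$ to $f^\circ$ by fixing the nodes of $f\cap\Gamma$ and moving its other nodes to new ones. Then $\tau\cup\{f^\circ\}$ covers $f$, and no member contains $f$. Dropping redundant members cannot lower the order of its weight. Relative sparsity therefore gives $w(\tau\cup\{f^\circ\})\ll w(\{f\})$.

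This says that $n^i\prod_{c\in\tau}\lambda_c\to0$, where $i$ counts the nodes of $\cup\tau$ outside $f\cap\Gamma$. There are $O(n^i)$ pairs $(f,\tau)$ with a given overlap pattern, and finitely many patterns. This proves (A.6).

*Step 2: witnesses.* Write $R=\sum_{f\in G_\ell}R_f$, where $R_f=\mathbf 1\{f\text{ is counted}\}-\xi_f$. A *witness* for $f$ is a configuration of one of two kinds.

- It is $\tau_0$ or $\tau_0\cup\{f\}$, where $\tau_0$ is a minimal cover of $f$ with at least two members.
- It is $\tau_0\cup\tau_1$. Here $\tau_0$ is such a cover or is $\{f\}$, and $\tau_1$ is a minimal cover of $f^+\setminus\cup\tau_0$ for a copy $f^+\supsetneq f$ not contained in $\cup\tau_0$.

By relative sparsity and (A.6), the expected number of pairs consisting of an $f$ and a formed witness is $o(w_\ell)$. If $R_f=1$, a witness of the first kind has formed. If $R_f=-1$, one of the second kind has. This gives the first half of (A.5).

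Suppose that switching $\xi_c$ from $0$ to $1$ changes $R_f$. After the switch, some formed witness for $f$ contains $c$, as the following cases show.

- If $c=f$, then $R_f=1$ before the switch or $R_f=-1$ after it. Use $\tau_0\cup\{f\}$ or $\{f\}\cup\tau_1$, respectively.
- If $c\ne f$ and $f$ becomes counted, any minimal formed cover of $f$ contains $c$ and has at least two members.
- If $c\ne f$ and $f$ ceases to be counted, take a minimal cover $\tau_0$ formed before the switch. The newly completed $f^+$ gives a $\tau_1$ containing $c$.

In each case $f$ lies in a copy that is contained in the new network and shares a link with $c$. Given that a witness containing $c$ has formed, the expected number of such copies is $O(1)$, by (A.6).

Let $\nu_c$ be the number of terms $R_f$ changed by the switch. The Efron–Stein inequality gives $\mathrm{Var}\,R\le4\sum_c\mathrm E[\xi_c\nu_c^2]$. Bound one factor $\nu_c$ by the number of pairs of an $f$ and a formed witness containing $c$. Bound the other by a constant times the number of copies just described. Witnesses have bounded size, so the sum is $o(w_\ell)$. This proves (A.5).

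*Step 3: estimation.* Write $N_\ell=N(H_\ell)$ and $I_0=\mathrm{Diag}(N_\ell/\lambda_\ell)$. The complete-data scores $(\widetilde Y_\ell-\mathrm E\widetilde Y_\ell)/p_\ell$ are independent, with variances asymptotic to $N_\ell/\lambda_\ell$. By (A.5), each is within a relative $L^2$ error $o(1)$ of $(Y_\ell-\mathrm EY_\ell)/p_\ell$. The latter is a function of $g$, so $S_\ell$ is within the same error of it.

Hence $I\sim I_0$. By the binomial central limit theorem, the vector with entries $\Delta_\ell=(Y_\ell-\mathrm EY_\ell)/\sqrt{N_\ell\lambda_\ell}$ satisfies
$$\Delta=I_0^{-1/2}S+o_p(1)\rightsquigarrow Z .$$

The bounds (A.5) hold uniformly over $\theta$ with all $\theta_\ell/\lambda_\ell\in[1/4,4]$. We also have $\partial_{\theta_j}\mathrm E_\theta Y_\ell=\mathrm{Cov}_\theta(Y_\ell,\widetilde Y_j)/(1-e^{-\theta_j})$. So, as a function of $\zeta=I_0^{1/2}(\theta-\lambda)$, the vector with entries $(\mathrm E_\theta Y_\ell-\mathrm E_\lambda Y_\ell)/\sqrt{N_\ell\lambda_\ell}$ has Jacobian tending to the identity, uniformly on this box.

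By (A.5), $Y_\ell/(N_\ell\lambda_\ell)\to1$ in probability. With probability tending to one, the search region therefore lies in the box and contains the point $\zeta=\Delta$. The criterion equals $(1+o_p(1))\,|\Delta-\zeta+o(|\zeta|)|^2$, which is $o_p(1)$ at that point. The minimizer thus has $\zeta=\Delta+o_p(1)$.

This proves part (ii). The argument applies along every $\theta$ with $|\theta-\lambda|_\lambda\to0$, so Lemma A.6 gives (iii) and (iv). ∎

### A.8. Proofs of the corollaries

By Lemma A.2, $\mathrm E[X_FX_{F_1}]\to0$ for $F,F_1\in\mathcal G$ unless some relabelings of them are related. By Lemma A.5, $J$ is then asymptotic to a sum of contributions from the classes generated by this relation.

**Proof of Corollary 1.** Let $\tau$ be a principal cover of a connected $F$ with $|F|\ge2$. Each member $c$ has one link $e_c$ in $F$, and its other nodes belong to no other member.

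Any other graph with principal cover $\tau$ also takes one link from each $c$, and that link contains all nodes that $c$ shares with other members. So this link is $e_c$, unless $e_c$ ends in a leaf of $F$ and $c$ is the only member containing it. In that case it can be any link of $c$ at the other end $i$ of $e_c$.

All graphs so obtained are isomorphic to $F$, and all have $h=(-1)^{|\tau|-|F|}$. Thus each class consists of one graph. Also, $|\eta_F(\tau)|$ is the number of these graphs, which is the product of the degrees $\deg_c(i)$ over the exceptional members. It follows that
$$N(F)\,\mathrm{Var}\,\psi_F\sim\sum_{\tau\text{ principal cover of }F}|\eta_F(\tau)|\,r_\tau .$$

Up to $o(\rho^{|F|})$, we may sum separately over a nonempty set of copies through each link of $F$. Indeed, extra coincidences of nodes cost a factor $1/n$, nonprincipal covers are negligible, and large configurations are controlled as in Lemma A.2(b).

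A link without a leaf contributes $\prod_{c\ni e}(1+r_c)-1=r$. A link with a leaf contributes $r+\sum_{c\ni e}r_c(\deg_c(i)-1)\sim s$. Hence $\mathrm{Var}\,\psi_F\sim\gamma_F/N(F)$.

For a single link, $|\eta|=|c|$ on a cover $\{c\}$, and $|\eta|=1$ on principal covers with several members. This gives $\gamma_e$. ∎

**Proof of Corollary 2.** The sequence is informative by (3.1), since $\pi(\text{triangle})\asymp p_T+\rho^3$ and $\rho\asymp p_L$. Use the coordinates $(\rho,\lambda_T)$. Both the two-star and the triangle have $\kappa=\lambda_T$.

If $p_T\ll\rho^3$, Proposition 1(a) applies. Corollary 1 gives information $\binom n3(r^{-3}+3s^{-2})$ for $\lambda_T$.

If $p_T\gg\rho^3$, Proposition 1(d) applies. Theorem 2 gives variance $p_T/\binom n3$.

If $p_T\asymp\rho^3$, the exclusion forces $w_T/w_L\asymp n\rho^2\to0$, and Proposition 1(c) applies. The principal covers of a triangle are itself and its three links. So its statistic has variance asymptotic to $(p_T+\rho^3)/\binom n3$. The two-star contributes information of the smaller order $n^3/\rho^2$.

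Each case agrees with (2.1), and in each the graphs in $\mathcal G$ have at most three nodes. ∎

**Proof of Corollary 3.** Proposition 1(b2) applies, with links and 4-cliques as blocks. The sequence is informative by (3.1). Write $\lambda_K$ for the 4-clique parameter, and use the coordinates $\rho$, $\kappa_3=\lambda_T+(n-3)\lambda_K$ and $\lambda_K$.

The coordinate $\kappa_3$ enters only through the classes of the two-star and the triangle. Their other members have at least five nodes, so these classes involve no other coordinate. The two-star class contributes information $O(n^3/\rho^2)$.

The triangle class consists of $F_0,\dots,F_3$, where $F_j$ is a triangle with $j$ sides extended to 4-cliques on new nodes. A principal cover places one copy on each side. If $i$ of these copies are 4-cliques, then $\eta_{F_j}=\binom ij$.

The inverse of this class's information is the least variance of $\psi_{F_0}$ plus a combination of $\psi_{F_1},\psi_{F_2},\psi_{F_3}$. Such combinations can cancel all terms with $i\ge1$, and they leave those with $i=0$ unchanged. The least variance is therefore asymptotic to $(p_L+np_T)^3/\binom n3$. Without $F_1,F_2,F_3$ it is $\rho^3/\binom n3$. In both cases the two-star class is negligible.

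Finally, estimating $(n-3)\lambda_K$ adds variance $O(n^2d_{K_4}^2)=O(\rho/n^4)$, which is $o(\rho^3/n^3)$. ∎
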